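# Proximal Augmented Lagrangian Methods on Unbounded and Infeasible Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic behavior of proximal augmented Lagrangian methods on quadratic programs (QPs) that need not be convex, feasible or lower bounded. On a feasible QP, proximal point iterations with strongly convex subproblems and summable errors behave in one of three ways: they converge to a stationary point, satisfy $x^k=\bar x+kd+o(1)$, or satisfy $x^k=\lambda^k(d+o(1))$ with $\lambda>1$. In the last two cases $d$ is the direction of a feasible ray along which the cost tends to $-\infty$. This classifies the runs of the two-level algorithm underlying the QPALM solver, provided its penalties are eventually constant when the QP is infeasible. It also shows that the solver's unboundedness test misses a case. We then prove the same three asymptotic forms for the primal-dual iterates of the proximal method of multipliers, ADMM and the primal-dual hybrid gradient method, without relaxation. Here the penalty is fixed above a threshold proportional to the norm of the Hessian, and the proximal weight is scaled with it. Each such run either converges in $x$ to a stationary point of the closest feasible problem, or reveals that this problem is unbounded. The main tool is a monotonicity formula at infinity, which takes the place of nonexpansiveness.

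## 1. Introduction

We study the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x):=\tfrac12\langle x,Qx\rangle+\langle q,x\rangle\quad\text{subject to}\quad Ax\in C. \tag{QP}$$

The matrix $Q$ is symmetric, $A\in\mathbb R^{m\times n}$, and $C$ is a nonempty closed box whose bounds may be infinite. Nothing else is assumed about the data.

There are two reasons for (QP) to have no minimizer. The feasible set $\Omega$ may be empty, which is certified by a *Farkas vector*: an $\eta$ with $A^\top\eta=0$ and $\sup_{z\in C}\langle\eta,z\rangle<0$. Otherwise, by a theorem of Eaves [8], there is a *direction of unboundedness*: a recession direction $d$ of $\Omega$ such that

$$\langle d,Qd\rangle<0,\qquad\text{or}\qquad \langle d,Qd\rangle=0\ \text{ and }\ \langle\nabla f(x),d\rangle<0\ \text{ for some }x\in\Omega. \tag{1.1}$$

For convex problems, such certificates can be read off diverging iterates. This is known for the alternating direction method of multipliers (ADMM) [3], the augmented Lagrangian method (ALM) [1, 5], and the primal-dual hybrid gradient method (PDHG) on linear programs [2]. The underlying fact is that orbits of nonexpansive mappings have an asymptotic velocity [19]; see [14] for piecewise affine mappings.

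When $Q$ is indefinite, nonexpansiveness is lost and the iterates can grow exponentially. Global convergence results then assume that the problem is feasible and lower bounded. This applies to Luo and Tseng's analysis of feasible descent methods [16], to the smoothed proximal ALM of Zhang and Luo [25], and to the QPALM algorithm of Hermans, Themelis and Patrinos [10], which is our starting point. A solver cannot be expected to check this assumption, as deciding unboundedness is NP-hard [18]. QPALM therefore adds a negative curvature condition to the convex unboundedness test, but [10] does not analyze the resulting test. We know of no earlier description of the divergent runs of these methods on nonconvex QPs.

The difficulty is that a divergent run might keep changing its active set and spiral out to infinity without ever pointing along a certificate. For smooth gradient flows, excluding such spirals is the subject of Thom's gradient conjecture, proved in [15], and of its semialgebraic version at infinity [9]. Those results do not cover constraints, discrete steps or errors. Moreover, multiplier methods are not gradient iterations.

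### 1.1. Contributions

1. We classify the inexact proximal point (PP) sequences of every feasible QP, assuming strongly convex subproblems and summable errors (Theorem 3.2). Every nonconvergent sequence has a limit direction, and this direction satisfies (1.1).
2. We deduce the behavior of the algorithm of [10] without lower boundedness (Theorem 3.3). We also give an unboundedness test that is eventually passed on every run with unbounded proximal centers, if its tolerance is small enough (Section 5).
3. We obtain the classification for the proximal method of multipliers, ADMM and PDHG on all QPs, feasible or not, with summable errors and a sufficiently large fixed penalty (Theorem 4.5). The threshold is independent of $q$, $C$ and the starting point, and no constraint qualification is needed.

The results are asymptotic. They also allow a run on an unbounded problem to converge to a stationary point, as must be expected of a local method.

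### 1.2. Notation

We write $\Delta w^k:=w^k-w^{k-1}$, and $\|w\|_P^2:=\langle w,Pw\rangle$ for $P\succeq0$. The normal cone, support function and projection of $C$ are $N_C$, $\sigma_C$ and $\Pi_C$. The recession cone of a polyhedron $D$ is $D_\infty$. A sequence is *geometric* if it is $O(\alpha^k)$ for some $\alpha\in(0,1)$.

For a diagonal $\Sigma\succ0$, the *least violation* $v$ is the element of the polyhedron $\operatorname{range}A-C$ with least $\Sigma$-norm. The *closest feasible problem* is to minimize $f$ on $\Omega_v:=\{x: Ax-v\in C\}$. The recession cone of this set is $\Omega_\infty:=\{d:Ad\in C_\infty\}$. Optimality of $v$ gives

$$A^\top\Sigma v=0,\qquad \Sigma v\in N_C(Ax-v)\ \ \forall x\in\Omega_v,\qquad \sigma_C(\Sigma v)=-\|v\|_\Sigma^2. \tag{1.2}$$

Thus $v=0$ if (QP) is feasible, and $\Sigma v$ is a Farkas vector otherwise.

### 1.3. Piecewise affine mappings

A continuous $T:\mathbb R^N\to\mathbb R^N$ is *piecewise affine* if finitely many polyhedra $D_i$ cover $\mathbb R^N$ and $Tw=T_iw+t_i$ on $D_i$. We may take the $D_i$ to be full-dimensional. Such a mapping is Lipschitz.

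The *recession mapping* $T_\infty w:=\lim_{t\to\infty}T(tw)/t$ equals $T_i$ on $(D_i)_\infty$. It is piecewise affine and positively homogeneous. Since $D_i$ is the sum of a polytope and $(D_i)_\infty$, the difference $T-T_\infty$ is bounded.

An *orbit* of $T$ is a sequence with $w^{k+1}=Tw^k+e^k$ and $\sum_k\|e^k\|<\infty$. We call an orbit *straight* if there is a vector $\omega$ for which one of the following holds:

- **(S1)** $w^k-k\omega$ converges, and does so R-linearly if the errors are geometric;
- **(S2)** $\lambda^{-k}w^k$ converges R-linearly to $\omega\neq0$ for some $\lambda>1$.

Convergence is the case $\omega=0$ of (S1).

### 1.4. Paper outline

Section 2 gives criteria for straightness. Section 3 applies them to PP iterations and to the algorithm of [10], and Section 4 to single-loop methods. Section 5 discusses termination, and Section 6 concludes.

## 2. Orbits of piecewise affine mappings

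We call $T$ *dissipative* if there are a function $V:\mathbb R^N\to\mathbb R$ and constants $c,L>0$ such that, for all $w,w'$,

$$V(Tw)\le V(w)-c\|w-Tw\|^2, \tag{2.1}$$

$$|V(w')-V(w)|\le L\|w'-w\|\,\big(\|w-Tw\|+\|w'-w\|\big). \tag{2.2}$$

The function $V$ need not be lower bounded. The next result is a two-sided form of the error bound argument of [16]. It is proved in Appendix A.

**Proposition 2.1.** *Let $T$ be piecewise affine and dissipative, let $w^{k+1}=Tw^k+e^k$, and suppose that one of the following holds:*

1. *$T$ is positively homogeneous, $(e^k)$ is bounded, and $\limsup\|w^k\|^{1/k}\le1$;*
2. *$(e^k)$ is summable and $\liminf\|\Delta w^k\|=0$.*

*Then $(\Delta w^k)$ is bounded. It is summable if $(e^k)$ is summable, and geometric if $(e^k)$ is geometric.*

Allowing bounded errors lets us treat the constant terms of a mapping as a perturbation.

**Lemma 2.2 (No intermediate growth).** *Let $(w^k)$ be an orbit of a piecewise affine $T$, and put $\lambda:=\max\{1,\limsup\|w^k\|^{1/k}\}$. Suppose that $\lambda^{-1}T_\infty$ is dissipative. If $\lambda>1$, then (S2) holds. If $\lambda=1$, then $(\Delta w^k)$ is bounded.*

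*Proof.* The number $\lambda$ is finite because $T$ is Lipschitz. The sequence $u^k:=\lambda^{-k}w^k$ satisfies

$$u^{k+1}=\lambda^{-1}T_\infty u^k+O(\lambda^{-k}),$$

so Proposition 2.1(1) applies to it. For $\lambda=1$ this gives the claim. For $\lambda>1$ the errors are geometric, and $u^k$ converges R-linearly. The limit is nonzero because $\limsup\|u^k\|^{1/k}=1$. ∎

For an orbit with bounded increments, define the mean velocity and the deviation from it by

$$\omega^k:=w^k/k,\qquad p^k:=\Delta w^k-\omega^k=(k-1)\Delta\omega^k. \tag{2.3}$$

Both sequences are bounded.

**Lemma 2.3 (Asymptotic velocity).** *Let $(w^k)$ be an orbit of a piecewise affine $T$, with bounded increments. Suppose that $\ker(T_i-I)\cap\operatorname{range}(T_i-I)=\{0\}$ for all $i$, and that*

$$\sum_k\|p^k\|^2/k<\infty. \tag{2.4}$$

*Then $\omega^k$ converges to some $\omega$, and $\liminf\|\Delta w^k-\omega\|=0$.*

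*Proof.* Let $k_j$ minimize $\|p^k\|$ over $j<k\le2j$. By (2.4), $p^{k_j}\to0$. By the Cauchy–Schwarz inequality,

$$\|\omega^{k_j}-\omega^j\|\le\sum_{j<k\le2j}\frac{\|p^k\|}{k-1}\to0.$$

Let $\omega$ be a cluster point of $(\omega^j)$. Along a subsequence, $\omega^{k_j}\to\omega$, $\Delta w^{k_j}\to\omega$, and $w^{k_j-1}$ lies in a fixed $D_i$. For these indices $k=k_j$,

$$\Delta w^k=(T_i-I)w^{k-1}+t_i+e^{k-1}.$$

Taking the limit gives $\omega\in t_i+\operatorname{range}(T_i-I)$. Dividing by $k$ before taking the limit gives $\omega\in\ker(T_i-I)$. For each $i$, at most one vector has both properties. The bounded sequence $(\omega^k)$ therefore has finitely many cluster points. Since $\Delta\omega^k\to0$, it has only one. ∎

The main task is now to prove (2.4). We do so with monotonicity formulas for the rescaled orbit, in the spirit of Weiss's formula for free boundaries [24] and of the control functions in [15].

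## 3. Proximal ALM

### 3.1. Inexact proximal point

**Theorem 3.1 (Gradient mappings).** *Let $T$ be piecewise affine and the gradient of a convex function $H$. Then every orbit of $T$ is straight.*

*Proof.* Put $F:=\frac12\|\cdot\|^2-H$, so that $\nabla F=I-T$. Convexity of $H$ gives

$$F(w+p)\le F(w)+\langle\nabla F(w),p\rangle+\tfrac12\|p\|^2. \tag{3.1}$$

Hence $V=F$ satisfies (2.1). It satisfies (2.2) because $\nabla F$ is Lipschitz. Every mapping as in the theorem is thus dissipative.

A pointwise limit of gradients of convex functions with a common Lipschitz constant is again such a gradient. In particular, $\lambda^{-1}T_\infty$ is dissipative for every $\lambda\ge1$. By Lemma 2.2, we may assume that the orbit has bounded increments.

*Step 1: monotonicity formula.* On $D_i$, the function $F$ is quadratic with symmetric Hessian $B_i=I-T_i$. With $B_i^\dagger$ the pseudoinverse,

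$$\langle\nabla F(w),w\rangle-F(w)=\tfrac12\langle B_iw,B_i^\dagger B_iw\rangle+\text{const}.$$

This expression is bounded on every set on which $\nabla F$ is bounded. The segments $\{t\omega^k:k-1\le t\le k\}$ lie within bounded distance of the orbit, so $\nabla F$ is bounded on their union. It follows that $F(w^k)=O(k)$, and that $\frac{d}{dt}[F(t\omega^k)/t]=O(k^{-2})$ on the $k$-th segment. As $(k-1)\omega^k=w^{k-1}+p^k$, we obtain

$$\frac{F(w^k)}k=\frac{F(w^{k-1}+p^k)}{k-1}+O(k^{-2}).$$

Now apply (3.1), using $\nabla F(w^{k-1})=-\omega^k-p^k+e^{k-1}$ and $\langle\omega^k,p^k\rangle/(k-1)\ge\frac12\Delta\|\omega^k\|^2$. The bounded sequence $\Lambda_k:=F(w^k)/k+\frac12\|\omega^k\|^2$ then satisfies

$$\Delta\Lambda_k\le-\frac{\|p^k\|^2}{2(k-1)}+O\big(k^{-2}+\|e^{k-1}\|\big).$$

This proves (2.4). The $T_i$ are symmetric, so Lemma 2.3 applies and $\omega^k\to\omega$.

*Step 2: moving frame.* We have $T_\infty\omega=\lim Tw^k/k=\omega$. Hence $T_i\omega=\omega$ whenever $\omega\in(D_i)_\infty$. For these indices, the polyhedra $D_i+\mathbb R\omega$ cover the space, and on them

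$$\tilde Tw:=\lim_{t\to\infty}\big[T(w+t\omega)-(t+1)\omega\big]=T_iw+t_i-\omega.$$

So $\tilde T$ is piecewise affine and the gradient of a convex function, and is therefore dissipative.

Every $D_i$ that the orbit visits infinitely often has $\omega$ as a recession direction. Thus $\tilde w^k:=w^k-k\omega$ satisfies $\tilde w^{k+1}=\tilde T\tilde w^k+e^k$ for large $k$. Since $\liminf\|\Delta\tilde w^k\|=0$, Proposition 2.1(2) yields (S1). ∎

Now let $\Omega\neq\emptyset$, and let $\Sigma_x\succ0$ satisfy $Q+\Sigma_x^{-1}\succ0$. Define

$$\operatorname{prox}(x):=\operatorname*{argmin}_{x'\in\Omega}\Big\{f(x')+\tfrac12\|x'-x\|^2_{\Sigma_x^{-1}}\Big\}.$$

**Theorem 3.2 (Inexact PP without lower boundedness).** *In this setting, let $x^{k+1}=\operatorname{prox}(x^k)+e^k$ with summable errors. Exactly one of the following holds.*

1. *$x^k$ converges to a stationary point of (QP).*
2. *$x^k-kd$ converges for some nonzero $d\in\Omega_\infty$. Moreover, $\langle d,Qd\rangle=0$ and $\langle\nabla f(x^k),d\rangle\to-\|d\|^2_{\Sigma_x^{-1}}$.*
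3. *$\lambda^{-k}x^k$ converges R-linearly to a nonzero $d\in\Omega_\infty$, for some $\lambda>1$. Moreover, $\langle d,Qd\rangle=-(1-\lambda^{-1})\|d\|^2_{\Sigma_x^{-1}}$.*

*In cases 2 and 3, $d$ is a direction of unboundedness. If the errors are geometric, the vector sequences in cases 1 and 2 converge R-linearly.*

*Proof.* After a linear change of variables, $\Sigma_x=I$. The mapping $\operatorname{prox}$ is the solution mapping of a strongly convex parametric QP, so it is piecewise affine. It is also the gradient of the convex function

$$x\mapsto\max_{x'\in\Omega}\big\{\langle x,x'\rangle-f(x')-\tfrac12\|x'\|^2\big\}.$$

Theorem 3.1 gives the three asymptotic forms. In the first case the limit is a fixed point of $\operatorname{prox}$, and hence stationary.

In the other cases, put $\tilde x^k:=\operatorname{prox}(x^{k-1})\in\Omega$. Then $\tilde x^k/k$ or $\tilde x^k/\lambda^k$ tends to $d$, so $d\in\Omega_\infty$. Constraints with $(Ad)_i\neq0$ are eventually inactive at $\tilde x^k$, so $N_\Omega(\tilde x^k)$ is eventually orthogonal to $d$. The optimality condition of the subproblem then gives

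$$\langle\nabla f(\tilde x^k),d\rangle=-\langle\tilde x^k-x^{k-1},d\rangle .$$

In case 2 the right side tends to $-\|d\|^2$, and division by $k$ gives $\langle d,Qd\rangle=0$. In case 3, divide by $\lambda^k$. ∎

The choice $\Sigma_x^{-1}=t^{-1}I-Q$ shows that the theorem also covers projected gradient iterations with any stepsize $t>0$ such that $tQ\prec I$.

### 3.2. The two-level algorithm

Algorithm 1 of [10] maintains a proximal center $\hat x$ and diagonal penalties $\Sigma_k\succeq\Sigma_{\min}\succ0$, with $\Sigma_x$ as above. Its iterates satisfy

$$r^{k+1}=Ax^{k+1}-z^{k+1},\qquad y^{k+1}=y^k+\Sigma_kr^{k+1}\in N_C(z^{k+1}),$$

$$\|\nabla f(x^{k+1})+A^\top y^{k+1}+\Sigma_x^{-1}(x^{k+1}-\hat x)\|\le\delta_k,$$

where $(\delta_k)$ is geometric. When $\|r^{k+1}\|_{\Sigma_k}$ is within the current positive tolerance, the center moves to $x^{k+1}$ and the tolerance shrinks by at least a fixed factor. Otherwise the center is kept and the penalties do not decrease. Let $\hat x^0,\hat x^1,\dots$ be the successive centers.

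**Theorem 3.3.** *If (QP) is feasible, the center is updated infinitely often, and $(\hat x^i)$ satisfies the conclusions of Theorem 3.2 with R-linear rates. If (QP) is infeasible and $\Sigma_k=\Sigma$ for large $k$, the center is updated finitely often and $\Delta y^k$ converges to the Farkas vector $\Sigma v$.*

The reduction to inexact PP below is that of [10]. The infeasible case reduces to the convex situation studied in [5].

*Proof.* Suppose that the center is eventually fixed. Let $(x^\star,y^\star)$ be a KKT pair for minimizing $f+\frac12\|\cdot-\hat x\|^2_{\Sigma_x^{-1}}$ on $\Omega_v$, and let $\nu>0$ be the modulus of strong convexity. Put $b^k:=y^k-y^\star-k\Sigma v$, where the last term is absent in the feasible case.

By (1.2), $y^\star+k\Sigma v$ is also a multiplier for $x^\star$. Monotonicity of $N_C$ therefore gives

$$\langle b^{k+1},r^{k+1}-v\rangle\le\langle A^\top b^{k+1},x^{k+1}-x^\star\rangle\le\delta_k\|x^{k+1}-x^\star\|-\nu\|x^{k+1}-x^\star\|^2\le\frac{\delta_k^2}{4\nu}.$$

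Since $\Delta b^{k+1}=\Sigma_k(r^{k+1}-v)$ for large $k$, this implies

$$\|b^{k+1}\|^2_{\Sigma_{k+1}^{-1}}+\|r^{k+1}-v\|^2_{\Sigma_k}\le\|b^k\|^2_{\Sigma_k^{-1}}+\frac{\delta_k^2}{2\nu}.$$

Hence $\|r^{k+1}-v\|_{\Sigma_k}\to0$.

In the infeasible case the residuals are bounded away from zero. The center is therefore eventually fixed, and the claim follows.

In the feasible case $v=0$, so the center cannot stay fixed. Each $\hat x^{i+1}$ solves the problem defining $\operatorname{prox}(\hat x^i)$, with the linear term and the bounds perturbed by amounts that are geometric in $i$. The solution of a strongly convex QP is piecewise affine, and hence Lipschitz, in these data on the polyhedron where the QP is feasible. Thus $\hat x^{i+1}-\operatorname{prox}(\hat x^i)$ is geometric, and Theorem 3.2 applies. ∎

## 4. Single-loop methods

We turn to methods that update the proximal center and the multiplier at every step. For a penalty $\rho>0$, write the multiplier as $\rho y$ and put $w=(x,y)$. Define

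$$\mathcal M(w):=\begin{pmatrix}\rho^{-1}\nabla f(x)+A^\top y\\ \partial\sigma_C(y)-Ax\end{pmatrix},\qquad P:=\begin{pmatrix}R&\theta A^\top\\ \theta A&I\end{pmatrix},$$

where

$$R\succ0,\qquad|\theta|\le1,\qquad R\succeq\theta^2A^\top A. \tag{4.1}$$

Thus $P\succeq0$. We consider sequences satisfying

$$e^k-P\Delta w^k\in\mathcal M(w^k),\qquad\sum_k\|e^k\|<\infty. \tag{4.2}$$

This preconditioned proximal form covers the following methods.

- For $\theta=0$, it is the proximal method of multipliers [22], with penalty $\rho$ and $\Sigma_x^{-1}=\rho R$.
- For $\theta=1$ and $R=A^\top A+\varsigma I$, it is ADMM:
$$z^+=\Pi_C(Ax+y),\qquad y^+=y+Ax-z^+,$$
$$x^+=\operatorname*{argmin}_{x'}\big\{\rho^{-1}f(x')+\tfrac12\|Ax'-z^++y^+\|^2+\tfrac\varsigma2\|x'-x\|^2\big\}.$$
  Taking $\varsigma>0$ gives the iteration of OSQP [23] without relaxation. The classical choice $\varsigma=0$ is allowed when $A$ is injective.
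- For $\theta=-1$ and $R=\tau^{-1}I$ with $\tau\|A\|^2\le1$, it is PDHG [4].

Fixed diagonal penalties are obtained by scaling the rows of $A$ and $C$.

In the proofs we replace $f$ by $f/\rho$. Thus $\rho=1$, and $\varepsilon:=\|Q\|$ is small. The letter $K$ denotes constants that depend only on $A$ and $R$, and "$\varepsilon$ small" refers to a threshold of the same kind. Constants hidden in $O(\cdot)$ may depend on the run.

The inclusion $(a,b)\in(P+\mathcal M)(w)$ reads

$$y=(I+\partial\sigma_C)^{-1}\big(b+(1-\theta)Ax\big),\qquad(R+Q)x+q+(1+\theta)A^\top y=a.$$

For small $\varepsilon$, eliminating $y$ leaves a strongly monotone Lipschitz equation in $x$. Hence $(P+\mathcal M)^{-1}$ is everywhere defined, single-valued and $K$-Lipschitz. Sequences satisfying (4.2) are therefore orbits of $T:=(P+\mathcal M)^{-1}P$.

The mapping $T$ is piecewise affine, with pieces given by the choice of active bounds. On a piece with active set $J$, its linear part is the mapping $T$ for the data $q=0$ and $C=\{z:z_J=0\}$. Moreover, $T(t\,\cdot)/t$ corresponds to the data $(q/t,C/t)$, so $T_\infty$ corresponds to $(0,C_\infty)$. We denote the operator for the latter data by $\mathcal M_\infty$.

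Since $\mathcal M+\varepsilon I$ is monotone, we have

$$\begin{aligned}\|Tw-Tw'\|&\le K\|w-w'\|_P,\\ \|Tw-Tw'\|_P^2+\|(w-Tw)-(w'-Tw')\|_P^2&\le\bar\lambda\,\|w-w'\|_P^2,\end{aligned} \tag{4.3}$$

with $\bar\lambda=1+K\varepsilon$. In particular, every orbit satisfies $\limsup\|w^k\|^{1/k}\le\bar\lambda$.

### 4.1. An approximate potential for the KKT operator

Let $\mu\ge0$, and assume that (QP) is feasible if $\mu=0$. Put $\phi:=\sigma_C+\frac\mu2\|\cdot\|^2$. Its conjugate $h$ is separable: it is the indicator of $C$ if $\mu=0$, and $\frac1{2\mu}\operatorname{dist}^2(\cdot,C)$ otherwise. For $y\in\operatorname{dom}\phi$ define

$$G_\mu(y):=\phi(y)+\min_x\{h(Ax)-\langle y,Ax\rangle\}\ge0.$$

The minimum is attained, because a proper convex piecewise linear-quadratic function that is lower bounded has a minimizer.

The proof of the next lemma uses the exchange argument behind the proximity theorems of [6, 11].

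**Lemma 4.1.** *There is a constant $\kappa$, depending only on $A$, with the following property. If $\zeta=Ax-r\in\partial\phi(y)$ and $\zeta'\in\partial\phi(y')$, then*

$$G_\mu(y')-G_\mu(y)\le\langle\zeta'-\zeta-r,\,y'-y\rangle+\kappa\|r\|\,\|A^\top(y'-y)\|. \tag{4.4}$$

*Proof.* Since $y\in\partial h(\zeta)$, the point $\zeta$ minimizes $h-\langle y,\cdot\rangle$. Among the minimizers $\bar x$ in the definition of $G_\mu(y)$, choose one for which $a:=A(\bar x-x)$ has least norm and $\bar x-x\perp\ker A$.

By [21], $a$ is a sum of at most $m$ elementary vectors of $\operatorname{range}A$ whose nonzero entries have the same signs as those of $a$. Here elementary means nonzero with minimal support. Up to scaling, there are finitely many such vectors.

Suppose that a summand $b$ has $|b_i|>|r_i|$ throughout its support. On that support, $(A\bar x-\zeta)_i=a_i+r_i$ is nonzero and has the sign of $b_i$. Separability and convexity give, for small $t>0$,

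$$h(A\bar x-tb)+h(\zeta+tb)\le h(A\bar x)+h(\zeta).$$

By the optimality of $\zeta$, the point $A\bar x-tb$ also minimizes $h-\langle y,\cdot\rangle$ on $\operatorname{range}A$. Since $\|a-tb\|<\|a\|$, this contradicts the choice of $\bar x$.

Every summand therefore has a nonzero entry of size at most $\|r\|$. It follows that $\|\bar x-x\|\le\kappa\|r\|$ for a constant $\kappa$ depending only on $A$. Using $\bar x$ as a trial point for $G_\mu(y')$ gives

$$G_\mu(y')-G_\mu(y)\le\langle\zeta'-A\bar x,\,y'-y\rangle.$$

Substituting $\zeta'-A\bar x=\zeta'-\zeta-r+A(x-\bar x)$ proves (4.4). ∎

For a symmetric matrix $H$, define

$$\mathcal S(w):=\big(Hx+q+A^\top y,\ \partial\phi(y)-Ax\big),$$

$$\mathcal L(w):=\tfrac12\langle x,Hx\rangle+\langle q,x\rangle+\langle y,Ax\rangle-\phi(y).$$

Let $s=(g,-r)\in\mathcal S(w)$ and $s'=(g',-r')\in\mathcal S(w')$. Put $\zeta=Ax-r$ and $\zeta'=Ax'-r'$, and let $\Delta$ denote primed minus unprimed quantities. Concavity of $\mathcal L$ in $y$ and direct calculation give

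$$\Delta\mathcal L\le\langle g',\Delta x\rangle+\langle r,\Delta y\rangle-\tfrac12\langle\Delta x,H\Delta x\rangle, \tag{4.5}$$

$$\langle\Delta s,\Delta w\rangle=\langle\Delta x,H\Delta x\rangle+\langle\Delta\zeta,\Delta y\rangle,\qquad A^\top\Delta y=\Delta g-H\Delta x. \tag{4.6}$$

Add twice (4.4) to (4.5), and use (4.6). The function $W:=\mathcal L+2G_\mu$ then satisfies

$$\Delta W\le\langle s',\Delta w\rangle+\big(\|\Delta s\|+\|H\|\|\Delta w\|\big)\big(3\|\Delta w\|+2\kappa\|s\|\big). \tag{4.7}$$

Thus $\mathcal S$ acts like the gradient of $W$ when $H$ is small and the residual $s$ varies slowly. Related potentials add a dual gap [25] or squared increments [13] to the Lagrangian.

**Lemma 4.2.** *For small $\varepsilon$, the mapping $T$ is dissipative whenever (QP) is feasible, and $\lambda^{-1}T_\infty$ is dissipative for every $\lambda\in[1,\bar\lambda]$.*

*Proof.* Let $U$ be the mapping in question. If $U=T$, put $\delta=\mu=0$ and $H=Q$. If $U=\lambda^{-1}T_\infty$, use the data $(0,C_\infty)$ and put

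$$\delta=1-\lambda^{-1},\qquad H=\frac{Q+\delta R}{1+\delta\theta},\qquad\mu=\frac{\delta}{1-\delta\theta}.$$

In both cases $\delta\le K\varepsilon$ and $\|H\|\le K\varepsilon$.

In the second case, homogeneity gives $(1-\delta)P(w-Uw)\in(\mathcal M_\infty+\delta P)(Uw)$. Let $E$ divide the two block rows by $1+\delta\theta$ and $1-\delta\theta$, respectively. Since $\partial\sigma_{C_\infty}(y)$ is a cone, $E(\mathcal M_\infty+\delta P)=\mathcal S$. In both cases, therefore,

$$(1-\delta)EP(w-Uw)\in\mathcal S(Uw).$$

Put $a=w-Uw$ and $a^+=Uw-U^2w$. From (4.3) and $\delta\le K\varepsilon$,

$$\|a^+\|\le K\|a\|_P,\qquad\|a^+\|_P^2+\|a-a^+\|_P^2\le(1+K\varepsilon)\|a\|_P^2.$$

Apply (4.7) at $Uw$ and $U^2w$, followed by Young's inequality:

$$\begin{aligned}W(U^2w)-W(Uw)&\le-\|a^+\|_P^2+K\|a-a^+\|_P\|a\|_P+K\varepsilon\|a\|_P^2\\&\le-(\tfrac12-K\varepsilon)\|a\|_P^2+\beta\|a-a^+\|_P^2.\end{aligned}$$

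Here $\beta$ depends only on $A$ and $R$. Define

$$V(w):=W(Uw)+\beta\|w-Uw\|_P^2+\gamma\|w-Uw\|^2.$$

The preceding inequalities give

$$V(Uw)-V(w)\le-\big(\tfrac12-K\varepsilon-K\gamma\big)\|a\|_P^2-\gamma\|a\|^2.$$

This is (2.1) for small $\gamma>0$ and $\varepsilon$. Property (2.2) follows from the Lipschitz continuity of $U$ and from (4.7), applied to $Uw$ and $Uw'$ in both orders. ∎

### 4.2. A monotonicity formula at infinity

**Lemma 4.3.** *For small $\varepsilon$, every sequence that satisfies (4.2) and has bounded increments satisfies (2.4). Feasibility is not required.*

*Proof.* Write $e^k-P\Delta w^k=(g^k,-r^k)$ and $z^k=Ax^k-r^k$, so that $y^k\in N_C(z^k)$. Write $\omega^k=(d^k,\eta^k)$ and $p^k=(p_x^k,p_y^k)$. The sequences $g^k$, $r^k$, $\Delta z^k$, $\omega^k$ and $p^k$ are bounded. Put

$$b_k:=\|\Delta w^k-\Delta w^{k-1}\|_P,\qquad c_k:=\langle\Delta z^k,\Delta y^k\rangle\ge0.$$

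We omit the index $k$ where no confusion arises.

For real sequences, write $\alpha_k\lesssim\alpha'_k$ if the partial sums of $\sum_k(\alpha_k-\alpha'_k)/(k-1)$ are bounded above. Write $\approx$ if this holds in both directions. We must show that $\|p\|^2\lesssim0$.

Let $o_k$ stand for any term that is $O(1/k+\|e^k\|+\|e^{k-1}\|)$. For every bounded real sequence $(\chi_k)$ and every symmetric matrix $S$,

$$o_k\approx0,\qquad\Delta\chi_k\approx0,\qquad(k-1)\Delta\chi_k\approx0,\qquad\langle S\omega^k,p^k\rangle\approx0. \tag{4.8}$$

The second relation follows by summation by parts. The last follows from the third with $\chi_k=\langle S\omega^k,\omega^k\rangle$.

*Step 1: an approximate Euler identity.* On $J=\operatorname{supp}y^k$, the entries of $z^k$ are finite bounds of $C$. Hence

$$\begin{pmatrix}Q&A_J^\top\\A_J&0\end{pmatrix}\begin{pmatrix}x\\y_J\end{pmatrix}=\begin{pmatrix}g-q\\r_J+z_J\end{pmatrix}=O(1).$$

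There are finitely many such symmetric matrices. Using their pseudoinverses as in Theorem 3.1, we get $\langle x,Qx\rangle+2\langle y,Ax\rangle=O(1)$.

Let $\mathcal L_k:=f(x^k)+\langle y^k,r^k\rangle$, which is $\mathcal L(w^k)$ for $H=Q$ and $\mu=0$. Then

$$\langle g,x\rangle+\langle r,y\rangle-\mathcal L_k=\tfrac12\langle x,Qx\rangle+\langle y,Ax\rangle=O(1).$$

Also $\langle y,Ax\rangle=O(k)$, and so $\langle x,Qx\rangle=O(k)$. Finally, $p_y^k$ is supported on $\operatorname{supp}y^k\cup\operatorname{supp}y^{k-1}$, where the entries of $Ax^k$ are bounded. In summary,

$$\mathcal L_k/k=\langle g,d\rangle+\langle r,\eta\rangle+o_k,\qquad\langle d,Qd\rangle=o_k,\qquad\langle Ad,p_y\rangle=o_k. \tag{4.9}$$

*Step 2: second differences.* Since $\Delta x=d+p_x$, relations (4.8) and (4.9) give

$$\langle\Delta x,Q\Delta x\rangle\approx\langle p_x,Qp_x\rangle.$$

The first identity in (4.6) reads

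$$-\tfrac12\Delta\|\Delta w^k\|_P^2-\tfrac12b^2+o_k=\langle\Delta x,Q\Delta x\rangle+c.$$

Therefore

$$\tfrac12b^2+c\lesssim\varepsilon\|p\|^2. \tag{4.10}$$

*Step 3: the Lagrangian.* The sequence $\mathcal L_k/k$ is bounded, so

$$0\approx(k-1)\Delta(\mathcal L_k/k)=\Delta\mathcal L_k-\mathcal L_k/k.$$

With (4.5) and (4.9), this gives

$$0\lesssim\langle g,p_x\rangle+\langle r,p_y\rangle-\langle\Delta r,\Delta y\rangle+\varepsilon\|p\|^2.$$

Here $\Delta y=\eta+p_y$, and $\langle\Delta r,\eta\rangle=\Delta\langle r,\eta\rangle+o_k\approx0$. Also $\|\Delta r\|\le Kb+o_k$. Substituting $(g,-r)=e-P(\omega+p)$, we find

$$\langle g,p_x\rangle+\langle r,p_y\rangle=-\|p_x\|_R^2+\|p_y\|^2+\langle S\omega,p\rangle+2\theta\langle Ad,p_y\rangle+o_k,$$

where $S=\begin{pmatrix}-R&-\theta A^\top\\-\theta A&I\end{pmatrix}$ is symmetric. By (4.8) and (4.9),

$$\|p_x\|_R^2-\|p_y\|^2\lesssim Kb\|p\|+\varepsilon\|p\|^2. \tag{4.11}$$

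*Step 4: the regularized gap.* Take $\mu=1$, for which $G_\mu$ is defined without feasibility. We have $\zeta^k:=z^k+\eta^k\in\partial\phi(\eta^k)$, and

$$\zeta^k=A(x^k-\theta d^k)-\tilde r^k,\qquad\tilde r^k:=r^k-\theta Ad^k-\eta^k=\theta Ap_x+p_y+o_k.$$

The sequence $G_1(\eta^k)$ is bounded, because $0\le G_1\le\phi+h(0)$. Apply (4.4) to $\eta^{k-1}$ and $\eta^k$, and multiply by $k-1$:

$$0\lesssim\langle\Delta\zeta,p_y\rangle-\langle\tilde r^{k-1},p_y\rangle+\kappa\|\tilde r^{k-1}\|\,\|A^\top p_y\|.$$

We estimate the terms as follows.

- Since $\langle\Delta z,y^k\rangle\ge0$, we have $\langle\Delta\zeta,p_y\rangle=c-\langle\Delta z,\eta\rangle+o_k\le c+o_k$.
- Since $\Delta\tilde r=\Delta r+o_k$, we have $\|\Delta\tilde r\|\le Kb+o_k$.
- Since $A^\top p_y=\Delta g-Qp_x+o_k$, we have $\|A^\top p_y\|\le Kb+\varepsilon\|p\|+o_k$.

The last estimate also bounds the term $\theta\langle Ap_x,p_y\rangle$ in $\langle\tilde r^k,p_y\rangle$. Consequently,

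$$\|p_y\|^2\lesssim c+K(b+\varepsilon\|p\|)(b+\|p\|). \tag{4.12}$$

*Step 5: conclusion.* Let $\pi:=\min\{1,\lambda_{\min}(R)\}$. Add twice (4.12) to (4.11), and then use Young's inequality and (4.10):

$$\pi\|p\|^2\lesssim\big(\tfrac\pi2+K\varepsilon\big)\|p\|^2+K\big(\tfrac12b^2+c\big)\lesssim\big(\tfrac\pi2+K\varepsilon\big)\|p\|^2.$$

For small $\varepsilon$ this gives $\|p\|^2\lesssim0$. ∎

### 4.3. Classification of the runs

**Proposition 4.4.** *For small $\varepsilon$, every sequence satisfying (4.2) is straight.*

*Proof.* By (4.3) and Lemmas 2.2 and 4.2, either (S2) holds or the increments are bounded. Assume the latter. Lemma 4.3 then gives (2.4).

Each linear part $T_i$ is the iteration mapping of a feasible problem, so it is dissipative by Lemma 4.2. Suppose that $a=(T_i-I)w$ lies in $\ker(T_i-I)$. Then $T_i^kw=w+ka$, and Proposition 2.1(1) with zero errors forces $a=0$. Lemma 2.3 therefore applies, and $w^k/k\to\omega=(d,\eta)$.

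We keep the notation $g^k,r^k,z^k$ of Lemma 4.3. Since $g^k$ and $r^k$ are bounded,

$$Qd+A^\top\eta=0,\qquad z^k/k\to Ad\in C_\infty. \tag{4.13}$$

Define a box $C'$ coordinatewise.

- If $\eta_i\neq0$, then $z_i^k$ eventually equals a fixed bound, and $(Ad)_i=0$. Let $C_i'$ consist of this bound.
- If $(Ad)_i\neq0$, then $y_i^k=0$ eventually, and $\eta_i=0$. Let $C_i'=\mathbb R$.
- Otherwise let $C_i'=C_i$.

For large $k$ we then have $y^k-k\eta\in N_{C'}(z^k-kAd)$. Hence $\tilde w^k:=w^k-k\omega$ eventually satisfies (4.2) for the problem with the same $Q$ and $A$, linear term $q+(P\omega)_x$ and box $C'+(P\omega)_y$.

Lemma 2.3 gives $\liminf\|\Delta\tilde w^k\|=0$, so the constraint residuals of this problem tend to zero along a subsequence. The set of possible residuals is a polyhedron, so it contains zero and the problem is feasible. Lemma 4.2 and Proposition 2.1(2) now give (S1). ∎

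In the following, $v$ is the least violation in the Euclidean norm.

**Theorem 4.5 (Single-loop methods on arbitrary QPs).** *Assume (4.1). There is a constant $\rho_0$, depending only on $A$ and $R$, with the following property. For all $Q,q,C$ and all $\rho>\rho_0\|Q\|$, every sequence satisfying (4.2) falls into exactly one of these cases.*

1. *$(x^k,\,y^k-kv)$ converges, and $\lim x^k$ is a stationary point of the closest feasible problem. If (QP) is feasible, then $(x^k,\rho y^k)$ converges to a KKT pair. Otherwise $\Delta y^k$ converges to the Farkas vector $v$.*
2. *$w^k-k(d,\eta)$ converges for some $(d,\eta)$, where $d$ is a direction of unboundedness of the closest feasible problem and $\langle d,Qd\rangle=0$.*
3. *$\lambda^{-k}w^k$ converges R-linearly to some $(d,\eta)$, where $\lambda>1$ and the projection $d'$ of $d$ onto $\Omega_\infty$ satisfies $\langle d',Qd'\rangle<0$.*

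*In cases 1 and 2 the convergence is R-linear if the errors are geometric.*

*Proof.* By Proposition 4.4, it remains to identify $\omega=(d,\eta)$.

*Suppose that (S1) holds.* Then

$$r^k\to r:=\theta Ad+\eta,\qquad g^k\to-Rd-\theta A^\top\eta.$$

The preceding proof shows that, for large $k$, $\eta\in N_C(z^k)$ and both $y^k$ and $\eta$ are orthogonal to $Ad$. With (4.13), this gives

$$\langle d,Qd\rangle=0,\qquad\langle\nabla f(x^k),d\rangle=\langle g^k,d\rangle\to-\|d\|_R^2. \tag{4.14}$$

By Hoffman's bound [12], there are points $\bar x^k\in\Omega_v$ with $\|\bar x^k-x^k\|\le K\|r^k-v\|$. Since $A\bar x^k-v\in C$ and $\eta\in N_C(z^k)$,

$$\langle\eta,r^k-v\rangle\le\langle A^\top\eta,x^k-\bar x^k\rangle\le K\varepsilon\|d\|\,\|r^k-v\|.$$

Minimality of $v$ gives $\langle v,r-v\rangle\ge0$. Passing to the limit, we obtain

$$\|r-v\|^2=\langle\theta Ad+\eta-v,\,r-v\rangle\le K\|d\|\,\|r-v\|.$$

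Thus $\|r-v\|\le K\|d\|$.

If $d\neq0$, then (4.14) yields

$$\limsup\,\langle\nabla f(\bar x^k),d\rangle\le-\|d\|_R^2+K\varepsilon\|d\|^2<0$$

for small $\varepsilon$. This is case 2.

If $d=0$, then $\eta=r=v$. Hence $x^k\to x^\star\in\Omega_v$ and $z^k\to z^\star:=Ax^\star-v$, while $g^k\to0$ by (1.2). For large $k$, $y^k\in N_C(z^k)\subseteq N_C(z^\star)$. It follows that $-\nabla f(x^\star)$ belongs to the closed cone $A^\top N_C(z^\star)=N_{\Omega_v}(x^\star)$. This is case 1.

*Suppose that (S2) holds.* Then $T_\infty\omega=\lambda\omega$. With $\delta=1-\lambda^{-1}\in(0,K\varepsilon]$, this says that $-\delta P\omega\in\mathcal M_\infty(\omega)$, that is,

$$(Q+\delta R)d+(1+\delta\theta)A^\top\eta=0,\qquad \eta\in N_{C_\infty}(z),\quad z:=(1-\delta\theta)Ad-\delta\eta.$$

On $J=\operatorname{supp}\eta$ we have $z_J=0$, so $\eta_J\in\operatorname{range}A_J$. Therefore

$$\|\eta\|\le K\|A^\top\eta\|\le K\varepsilon\|d\|,$$

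and in particular $d\neq0$. From $\langle\eta,z\rangle=0$ we get $\langle\eta,Ad\rangle\ge0$, and thus $\langle d,Qd\rangle\le-\delta\|d\|_R^2$.

Since $z\in C_\infty$, Hoffman's bound gives $\|d-d'\|\le K\delta\|\eta\|$. Consequently,

$$\langle d',Qd'\rangle\le-\delta\|d\|_R^2+K\delta\varepsilon^2\|d\|^2<0$$

for small $\varepsilon$. This is case 3. ∎

**Remark 4.6 (A threshold is necessary).** Take $f(x)=-x^2/4$, $A=1/\sqrt2$, $C=\{0\}$, $R=\rho=1$ and $\theta=0$. The subproblems are strongly convex. The matrix $T^{-1}$ has determinant $1$ and trace $3/2$, so its eigenvalues are nonreal and of modulus one. Every nonzero exact orbit is bounded and fails to converge.

## 5. Termination

The unboundedness test in [10] searches, up to tolerances, for a $d\in\Omega_\infty$ such that

$$\langle d,Qd\rangle<0,\qquad\text{or}\qquad Qd=0\ \text{ and }\ \langle q,d\rangle<0. \tag{5.1}$$

Applied to differences of proximal centers, the first alternative detects case 3 of Theorem 3.2. The second alternative is too restrictive for case 2.

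**Example 5.1.** Minimize $x_1x_2-x_1$ subject to $x_2=0$. This problem is unbounded and has no stationary point. Its recession directions are $d=(t,0)$. They satisfy $\langle d,Qd\rangle=0$ and $Qd=(0,t)$, so (5.1) has no solution. Exact PP iterations with $\Sigma_x=\frac12I$, started at a feasible point, advance by $(\frac12,0)$ at every step. This vector satisfies (1.1).

The remedy is to measure the slope at the current point.

**Corollary 5.2.** *Consider a run of the algorithm of Section 3.2 whose centers are unbounded, and put $n^i:=\Delta\hat x^i/\|\Delta\hat x^i\|$. There is an $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$ and all large $i$,*

$$\operatorname{dist}(An^i,C_\infty)\le\epsilon,\qquad\langle n^i,Qn^i\rangle\le\epsilon,\qquad\langle\nabla f(\hat x^i),n^i\rangle\le-\epsilon.$$

*Moreover, $n^i$ converges to a direction of unboundedness.*

*Proof.* The center is updated infinitely often, so (QP) is feasible. By Theorem 3.3, case 2 or 3 of Theorem 3.2 holds, and $n^i\to d/\|d\|$. This gives the first two inequalities.

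In case 2, $\Delta\hat x^i-d$ is geometric and $\nabla f(\hat x^i)=O(i)$. Hence $\langle\nabla f(\hat x^i),n^i\rangle\to-\|d\|^2_{\Sigma_x^{-1}}/\|d\|<0$. In case 3, $\lambda^{-i}\langle\nabla f(\hat x^i),n^i\rangle\to\langle d,Qd\rangle/\|d\|<0$. ∎

As in the convex case, passing the test with a positive tolerance gives an approximate certificate. The exact certificate is the limit.

## 6. Conclusion

Under the stated conditions on parameters and errors, proximal and augmented Lagrangian iterations on a nonconvex QP cannot cycle, spiral, or diverge at an intermediate rate. They converge, move with an asymptotically constant velocity, or grow exponentially along a fixed direction. Every divergent run shows that the QP has no minimizer. Bounding the number of iterations before this behavior sets in, and treating single-loop methods with adaptive penalties, remain open.

## Appendix A. Proof of Proposition 2.1

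Put $a_k:=\|w^k-Tw^k\|$. Apply (2.2) at $Tw^k$, and use (2.1), the Lipschitz continuity of $T$ and Young's inequality. For some constant $L_1$,

$$V(w^{k+1})\le V(w^k)-\tfrac c2a_k^2+L_1\|e^k\|^2. \tag{A.1}$$

The fixed points of $T$ form finitely many polyhedra $Z_i\subseteq D_i$. On any segment of fixed points, (2.2) gives $|V(w')-V(w)|\le L\|w'-w\|^2$, so $V$ is constant there. In particular, $V$ takes finitely many values on the fixed point set.

Next we use the polyhedral error bound of [20]. Each set $(I-T)(D_i)$ is closed. So if $w\in D_i$ and $\|w-Tw\|$ is below a fixed threshold, then $Z_i\neq\emptyset$, and Hoffman's bound gives $\operatorname{dist}(w,Z_i)=O(\|w-Tw\|)$. By (2.2) at the nearest point of $Z_i$, the value $V(w)$ is within $O(\|w-Tw\|^2)$ of the value of $V$ on $Z_i$.

We claim that there are constants $V_\star$ and $L_2>0$ such that, for large $k$,

$$|V(w^k)-V_\star|\le L_2a_k^2. \tag{A.2}$$

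Under assumption 1, the fixed points form a cone, so $V=V(0)$ on them. The bound on the distance to this cone extends to all $w$ by scaling, and (A.2) follows.

Under assumption 2, the sequence $V(w^k)+L_1\sum_{j\ge k}\|e^j\|^2$ is nonincreasing. It is bounded along a subsequence on which $a_k\to0$. Hence it converges, and $a_k\to0$ by (A.1). The limit is one of the finitely many values of $V$ on the fixed point set, and (A.2) follows again.

Put $V_k:=V(w^k)-V_\star$ and $\tau:=\min\{\frac12,c/(2L_2)\}$. By (A.1) and (A.2),

$$V_{k+1}\le V_k-\tau|V_k|+L_1\|e^k\|^2.$$

The positive and negative parts therefore satisfy

$$V_{k+1}^+\le(1-\tau)V_k^++L_1\|e^k\|^2,\qquad(1+\tau)V_k^-\le V_{k+1}^-+L_1\|e^k\|^2.$$

Iterate the first inequality toward smaller indices and the second toward larger ones. Under either assumption, (A.2) gives $(1+\tau)^{-k}V_k^-\to0$. With $\alpha=(1+\tau)^{-1/2}$, we obtain

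$$\sqrt{|V_k|}=O\Big(\alpha^k+\sum_j\alpha^{|k-j|}\|e^j\|\Big).$$

By (A.1), the same bound holds for $a_k$, and hence for $\|\Delta w^{k+1}\|\le a_k+\|e^k\|$. The right side is bounded, summable or geometric whenever $(e^k)$ is. ∎

## References

Standard facts on polyhedral and piecewise affine mappings can be found in [7], and on strongly monotone equations in [17].

1. R. Andrews, J. Carpentier, A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.
2. D. Applegate, M. Díaz, H. Lu, M. Lubin. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. *SIAM J. Optim.* 34, 2024.
3. G. Banjac, P. Goulart, B. Stellato, S. Boyd. Infeasibility detection in the alternating direction method of multipliers for convex optimization. *J. Optim. Theory Appl.* 183, 2019.
4. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
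5. A. Chiche, J. Ch. Gilbert. How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. *J. Convex Anal.* 23, 2016.
6. W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34, 1986.
7. F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.
8. B. C. Eaves. On quadratic programming. *Management Sci.* 17, 1971.
9. V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations* 233, 2007.
10. B. Hermans, A. Themelis, P. Patrinos. QPALM: A proximal augmented Lagrangian method for nonconvex quadratic programs. arXiv:2010.02653, 2020.
11. D. S. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.
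12. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
13. M. Hong, D. Hajinezhad, M.-M. Zhao. Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks. *ICML*, 2017.
14. E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.
15. K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.
16. Z.-Q. Luo, P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46, 1993.
17. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
18. K. G. Murty, S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.* 39, 1987.
19. A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.* 9, 1971.
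20. S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Study* 14, 1981.
21. R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969.
22. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1, 1976.
23. B. Stellato, G. Banjac, P. Goulart, A. Bemporad, S. Boyd. OSQP: An operator splitting solver for quadratic programs. *Math. Program. Comput.* 12, 2020.
24. G. S. Weiss. A homogeneity improvement approach to the obstacle problem. *Invent. Math.* 138, 1999.
25. J. Zhang, Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. arXiv:2006.16440, 2020.
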